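# Sharp Regret Bounds for Preference-Based Bandits via the Tied Star Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits with Bradley–Terry preference feedback and an arbitrary reward class. The best existing regret bounds are governed by an eluder dimension, and can be vacuous even for one-parameter classes. We introduce the *tied star number* $\mathfrak s$, which counts the nearly tied arms that the class can lift one at a time. It is at most one plus twice the locally sensitive eluder dimension of Ben Yahmed, Abeille and Calauzènes, and it can be constant when that dimension is unbounded. Our algorithm **SARC** has regret $\widetilde O(\sqrt{T\mathfrak sL}+(1+D)^2\mathfrak sL)$, where $L$ is a log-covering number and $D$ is the range of the true reward. It needs to know neither $\mathfrak s$ nor $D$. For bounded rewards on $K$ arms, a variant achieves $\widetilde O(\mathfrak s\sqrt{T\log K})$ with no covering number. We prove that both rates are optimal up to logarithms. We also show that, in every class, a star yields a regret lower bound on a subset of the arms.

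## 1 Introduction

In a preference-based, or dueling, bandit, the learner proposes two arms in each round and is told only which one won. The model suits recommendation, ranking and learning from human feedback, where people compare more readily than they score. With many arms, learning requires structure, expressed by a known class $\mathcal F$ that contains the hidden reward. The central question is which property of $\mathcal F$ determines the regret.

Ben Yahmed, Abeille and Calauzènes (2026) proposed a locally sensitive eluder dimension $d_\sigma$. Their Theorem 1 bounds the regret of their algorithm GINOP by

$$\widetilde O\Big(\sqrt{T\,d_\sigma\log\mathcal N_T}+\kappa\,d_\sigma^2\log\mathcal N_T\Big).\tag{1}$$

Here $\mathcal N_T$ is a covering number and $\kappa$ is exponential in the reward range. An eluder dimension measures how long a badly ordered sequence of queries can remain surprising. A learner, however, can randomize the order of its queries. We show that doing so replaces $d_\sigma$ by an order-free quantity that can be far smaller, and we find the optimal dependence of the regret on that quantity.

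## 2 Setting

**Notation.** Let $\sigma(v)=1/(1+e^{-v})$, and let $[v]$ be $v$ clipped to $[-5,5]$. Let $\mathcal U=\{1,\frac12,\frac14,\dots\}$. For $e>0$, $\operatorname{rad}(e)$ is the largest element of $\mathcal U$ not exceeding $e$. The letters $C,c$ denote positive universal constants that may change from line to line, and $\widetilde O$ hides logarithms.

**Problem formulation.** The learner knows a set of arms $\mathcal X$ and a class $\mathcal F$ of real functions on it.

**Assumption 1 (Realizability).** The true reward $f^\star$ belongs to $\mathcal F$.

**Assumption 2 (Finite range).** Each $f\in\mathcal F$ attains its maximum at an arm $x_f$, and $D:=\max f^\star-\inf f^\star$ is finite.

Write
$$\Delta_f(x,x')=f(x)-f(x'),\qquad \Delta_\star=\Delta_{f^\star},\qquad e_f=\Delta_f-\Delta_\star .$$

**Observation model.** In round $t$ the learner plays a duel $(x_t,x_t')$. Given the past, $x_t$ wins with probability $\sigma(\Delta_\star(x_t,x_t'))$. The curvature constant in (1) is $\kappa=1/\dot\sigma(D)=2+e^D+e^{-D}$.

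**Performance measure.** The gap of an arm is $\gamma(x)=\max f^\star-f^\star(x)$. The regret is
$$\mathcal R_T=\sum_{t\le T}\frac{\gamma(x_t)+\gamma(x_t')}{2}.$$

## 3 Related Work and Contributions

**Dueling bandits.** Yue et al. (2012) studied finitely many arms with a running champion, a device we reuse. Linear rewards were treated by Saha (2021) and Li, Zhao and Gu (2024), and general classes by Sekhari et al. (2023). The closest results to ours are (1) and the bound of Zhang et al. (2026). The latter also allows contexts and uses the localized eluder dimension of Bakhtiari et al. (2026). Both bounds have an eluder dimension in the leading term and an additive term exponential in the reward range.

**Saturation of the link.** Faury et al. (2020) moved $\kappa$ out of the leading term for logistic bandits. Chen et al. (2025) obtained sample complexity polynomial in the reward range by repeatedly improving the comparator.

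**Eluder dimension and star number.** The eluder dimension is due to Russo and Van Roy (2013). The star number comes from active learning (Hanneke and Yang, 2015) and can be arbitrarily smaller (Li et al., 2022). Foster et al. (2020) defined a real-valued version. For directly observed rewards, Foster et al. (2021, Section 6.2) gave bounds in which its *square* takes the place of the eluder dimension. Brukhim et al. (2025) showed that no combinatorial dimension characterizes bandit learning on a fixed arm set. Our class-by-class lower bound accordingly passes to subsets of the arms.

**Borrowed techniques.** Shrinking a weighted set of rival models goes back to halving arguments such as that of Amin et al. (2011). Sampling from a tempered likelihood follows Zhang (2022). Bakhtiari, Lattimore and Szepesvári (2025) bound information ratios through independent tuples of models, as Lemma 3 does. Lemma 5 is a leave-one-out argument in the spirit of Wiener et al. (2015). Theorem 4(a) uses the idea of soft covering (Cuff, 2016).

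**Main contributions.**

1. **Tied star number** (Definition 1). This quantity is local to $f^\star$ and satisfies $\mathfrak s\le 2d_\sigma+1$. For the rewards $-|x-\theta|$ on $[0,1]$ it is at most 5, while the value of $d_\sigma$ in (1) is at least $\lfloor T^2/4\rfloor$.
2. **Regret guarantees** (Theorems 1 and 2). We replace $d_\sigma$ by $\mathfrak s$, to the first power, and replace $\kappa d_\sigma^2$ by $(1+D)^2\mathfrak s$. On finite arm sets we also remove the covering number.
3. **Lower bounds** (Theorems 3 and 4). Every star forces regret on a subset of the arms. For bounded classes with star number $s$ and $e^H$ functions on $16T$ arms, the worst-case rate is $\sqrt{Ts\min\{H,s\}}$ up to logarithms, in the range stated after Theorem 4.

## 4 Learning Process

Fix $T\ge16$, $\delta\in(0,1)$ and a resolution $\rho\in[T^{-1/2},\frac14]$. Put $\Lambda=\log(8T/\delta)$.

**Phases.** Both algorithms maintain three objects:

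- a version space $V\subseteq\mathcal F$;
- a *champion* $a\in\mathcal X$, initially arbitrary;
- an ordered list of *landmark* arms, initially empty.

They run one phase for each margin $\mu=1,\frac12,\frac14,\dots$ with $\mu\ge4\rho$. A phase ends when no $f\in V$ and $x\in\mathcal X$ satisfy $\Delta_f(x,a)>\mu$. After the last phase they play $(a,a)$. There are at most $\Lambda$ phases.

**Estimates.** For $0<r\le1$, the routine $\operatorname{Est}(x,x',r)$ plays $(x,x')$ for $\lceil128\Lambda/(\dot\sigma(5)r)^2\rceil$ rounds. It clips the winning frequency to $[\sigma(-5),\sigma(5)]$ and returns its logit $z$. A function $f$ *agrees* with the estimate if $|z-[\Delta_f(x,x')]|\le r/16$. The estimate is *accurate* if $f^\star$ agrees with it.

**Screening.** An arm $x$ is screened as follows.

1. For $r=1,\frac12,\dots,\mu$, compute $z=\operatorname{Est}(x,a,r)$, stopping as soon as $z\le-r$. Keep the last $z$ and $r$.
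2. If $z\ge3\mu/8$, return **Promote**. Otherwise, if $z>-4$, return **Near**$(r)$.
3. Otherwise, locate $x$ among the landmarks by binary search, comparing it with a landmark $b$ through $z'=\operatorname{Est}(x,b,1)$. If $|z'|\le\frac34$, return **Tied**$(b)$. If not, continue on the side given by the sign of $z'$. If the search finds no tie, return **Insert**.

*Executing* Promote deletes from $V$ every $f$ with $f(x)<f(a)$, and then makes $x$ the champion. Executing Insert adds $x$ to the list at the position found. Landmarks give poor arms opponents of similar strength, against which the link does not saturate.

## 5 Algorithm and Main Results

Let $\mathcal G\subseteq\mathcal F$ be a finite *$\rho$-net*, meaning that each $f\in\mathcal F$ has some $g\in\mathcal G$ with $\sup|\Delta_f-\Delta_g|\le\rho$. Put
$$L=\log|\mathcal G|+T\rho^2+2\Lambda .$$
Certain duels will be marked as *scored*. We write $\mathcal L(f)$ for the negative log-likelihood under $f$ of all scored duels so far.

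> **SARC (Sample And Refute Challengers).** Start with $V=\mathcal G$. In each phase, while the set of *challengers* $\{f\in V:\Delta_f(x_f,a)>\mu\}$ is nonempty, run the following *trial*.
> 1. Draw a challenger $f'$ with probability proportional to $e^{-\mathcal L(f')/2}$, and screen $x=x_{f'}$.
> 2. On Promote or Insert, execute it. On Near$(r)$, play $r^{-2}$ scored duels $(x,a)$. On Tied$(b)$, play the two scored duels $(x,b)$ and $(b,a)$.
> 3. Delete from $V$ every $f$ with $\mathcal L(f)>\min_{g\in\mathcal G}\mathcal L(g)+L$.

When $\mathcal X$ is finite, we can sample arms instead of models and dispense with the net.

> **SARC-A.** Start with $V=\mathcal F$ and $n=1$. In each phase, while $A=\{x:\Delta_f(x,a)>\mu\text{ for some }f\in V\}$ is nonempty, run the following *batch*.
> 1. Keeping $A$, $a$ and the landmarks fixed, run $n$ independent *probes*. A probe draws $x$ uniformly from $A$ and screens it. On Near$(r)$, it computes $\operatorname{Est}(x,a,r/(8\sqrt n))$. On Tied$(b)$, it computes $\operatorname{Est}(x,b,1/(8\sqrt n))$ and $\operatorname{Est}(b,a,1)$.
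> 2. Delete from $V$ every $f$ that disagrees with one of these extra estimates. Execute the first Promote or Insert, if there is one.
> 3. The batch *stalls* if nothing was executed and more than half of $A$ remains. After $\lceil\Lambda\rceil$ consecutive stalls with the same $n$, double $n$.

**Tied star number.** The following quantity is used only in the analysis.

**Definition 1.** A *star of radius $u\in\mathcal U$ around $f^\star$* consists of functions $f_1,\dots,f_m\in\mathcal F$, arms $x_1,\dots,x_m$ and reals $c_1,\dots,c_m$. Writing $g_i=f_i-f^\star-c_i$, we require for all $i,j$:

- **(S1)** $|f^\star(x_i)-f^\star(x_j)|\le u/4$;
- **(S2)** $g_i(x_i)\ge u$, and $g_i(x_i)<2u$ unless $u=1$;
- **(S3)** $\sum_{k\ne i}g_i(x_k)^2\le u^2/16$.

The *tied star number* $\mathfrak s(u)=\mathfrak s_{f^\star}(u)\ge1$ is the supremum of $m$ over such stars. We write $\mathfrak s=\max_{u\ge\rho/2}\mathfrak s(u)$.

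The arms of a star are distinct, and any subfamily of a star is a star. Unlike the usual star number, ours counts only upward deviations among tied arms, and it ignores additive constants.

For comparison, $d_\sigma(\varepsilon)$ is the greatest length of a sequence of duels $z_1,z_2,\dots$ for which there are $\varepsilon'>\varepsilon$ and $f_1,f_2,\ldots\in\mathcal F$ such that, for every $i$,
$$\sum_{j<i}\mathrm{KL}\big(\sigma(\Delta_\star(z_j))\,\big\|\,\sigma(\Delta_{f_i}(z_j))\big)\le\varepsilon'^2<\dot\sigma(\Delta_\star(z_i))\,e_{f_i}(z_i)^2 .$$
Bound (1) uses $d_\sigma=d_\sigma(T^{-2})$. Its $\mathcal N_T$ is the $1/T$-covering number of the excess log-losses in the uniform norm.

**Proposition 1.** If $\varepsilon<u/8$, then $\mathfrak s(u)\le2d_\sigma(\varepsilon)+1$. For $\rho=T^{-1/2}$, there is a $\rho$-net with $|\mathcal G|\le\mathcal N_T$.

**Theoretical guarantees.** Assumptions 1 and 2 are in force throughout.

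**Theorem 1.** With probability at least $1-\delta$, SARC satisfies
$$\mathcal R_T\le C\bigg(\rho T+\sum_{u\in\mathcal U,\ u\ge\rho/2}\min\Big\{uT,\frac{\Lambda^2L\,\mathfrak s(u)}{u}\Big\}+(1+D)^2\Lambda^3L\max_{u\ge1/8}\mathfrak s(u)\bigg).\tag{2}$$
In particular,
$$\mathcal R_T\le C\Big(\Lambda\sqrt{T\mathfrak sL}+(1+D)^2\Lambda^3\mathfrak sL\Big).\tag{3}$$
If all arms but one have gap at least $\gamma_{\min}>0$, the first term of (3) can be replaced by $\Lambda^2\mathfrak sL/\gamma_{\min}$.

Take $\rho=T^{-1/2}$ and $\delta=T^{-2}$. Proposition 1 gives $\mathfrak s\le2d_\sigma+1$ and $L\le\log\mathcal N_T+O(\log T)$. Also $(1+D)^2\le2\kappa$. Thus, reading $d_\sigma$ and $\log\mathcal N_T$ as at least 1, bound (3) implies a bound of the form (1) on every instance. Section 6 shows that the gain can be from a vacuous bound to $\widetilde O(\sqrt T)$.

**Theorem 2.** Let $|\mathcal X|=K\ge2$, and let $\mathcal F$ be arbitrary. With probability at least $1-\delta$, SARC-A satisfies
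$$\mathcal R_T\le C\Big(\rho T+\big((1+D)\Lambda\big)^{5/2}\,\mathfrak s\sqrt{T\log K}\Big).$$

**Lower bounds.** The first lower bound applies to every class.

**Theorem 3.** Suppose $\mathcal F$ has a star of radius $u$ and size $m\ge2$ around one of its members. There is a subset of the star's arms such that every algorithm restricted to it has expected regret at least $\frac1{544}\min\{uT,m/u\}$ under some $f_i$.

Let $\mathfrak R_T$ be the supremum, over finite subsets of $\mathcal X$, of the minimax expected regret for $\mathcal F$ restricted to that subset. Define
$$\Psi_T=\sup_{f\in\mathcal F}\ \sup_{u\in\mathcal U}\ \min\{uT,\ \mathfrak s_f(u)/u\}.$$

**Corollary 1.** If $\mathcal F$ takes values in $[-S,S]$, then with $\rho=T^{-1/2}$ and $\delta=1/T$,
$$\tfrac1{544}\big(\Psi_T-\sqrt T\big)\le\mathfrak R_T\le C(1+S)^2\Lambda^3L\,\Psi_T .$$

The next result shows that the entropy factor in Theorem 1 is needed, even on few arms. So are the full power of $\mathfrak s$ in Theorem 2 and the factor $D^2$ in Theorem 1.

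**Theorem 4.**

(a) Let $s$ be an integer with $C\log T\le H\le s$ and $sH\le T$. There is a class of at most $e^H$ functions from $16T$ arms to $[-1,1]$ whose tied star numbers are all at most $64s$ and whose minimax regret is at least $c\sqrt{TsH}$.

(b) Let $B,s$ be positive integers with $4\le Bs\le T$. There is a class of $Bs$ functions with $D\le2B$ whose tied star numbers are all at most $s$ and whose minimax regret is at least $B^2s/16$.

Consider all $[-1,1]$-valued classes on $16T$ arms with at most $e^H$ members and tied star numbers at most $s$. Suppose $s,H\ge C\log T$ and $s\min\{H,s\}\le T$. By Theorems 1, 2 and 4(a), the largest minimax regret among these classes is
$$\widetilde\Theta\Big(\sqrt{T\,s\,\min\{H,s\}}\Big).$$

**Idea of proof.** We group arms into cells of nearly equal true reward. Consider challengers whose favorite arms lie in one cell. Unless such an arm yields a promotion or a new landmark, its challenger has misjudged it. If these challengers were almost right about one another's arms, a random sample of them would contain a large star. Testing one challenger's arm therefore removes, in expectation, a fraction of order $1/\mathfrak s$ of the cell's likelihood weight.

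We track this weight separately for each cell, so the argument does not depend on how often the cell is sampled. The logarithm of the weight can fall by only $O(L)$, so each cell is visited $O(\mathfrak sL)$ times per phase. A visit to a cell at gap scale $h<1$ costs regret $\widetilde O(1/h)$. A visit to one of the $O(1+D)$ remaining cells costs $\widetilde O(D)$.

## 6 Instantiation to Familiar Utility Classes

In this section $\rho=T^{-1/2}$.

**Linear utility.** Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^d$, and let $f=\langle\theta,\cdot\rangle$ with $\|\theta\|\le S$.

**Proposition 2.** For this class, $\mathfrak s(u)\le\frac{17}{16}(d+1)$ for all $u$.

A volumetric net has $\log|\mathcal G|\le d\log(1+4S\sqrt T)$. Theorem 1 therefore gives $\widetilde O(d\sqrt T+(1+D)^2d^2)$. The corresponding bounds are $\widetilde O(d\sqrt T+\kappa d^3)$ in Ben Yahmed et al. (2026) and $\widetilde O(d\sqrt{ST}+d^2S^2/\dot\sigma(2S)^2)$ in Zhang et al. (2026).

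**Concave and ideal-point utilities.** These classes separate the two complexity measures.

**Proposition 3.** Every class of concave functions on a subset of $\mathbb R$ has $\mathfrak s(u)\le5$. The class $f_\theta(x)=-|x-\theta|$, with $x,\theta\in[0,1]$, has $d_\sigma(\varepsilon)\ge\lfloor1/(4\varepsilon)\rfloor$ around each of its members.

For the ideal-point class, (1) is thus of order larger than $T$. A grid in $\theta$ gives $|\mathcal G|\le\sqrt T+2$, so Theorem 1 yields $\widetilde O(\sqrt T)$. For all concave functions from $K$ points of a line to $[-1,1]$, Theorem 2 yields $\widetilde O(\sqrt{T\log K})$. Neither algorithm is tailored to concavity.

## Conclusion and Future Work

The eluder dimension in the regret of preference-based bandits can be replaced by the tied star number, and the resulting worst-case rates are optimal up to logarithms. Our guarantees are statistical, concern a fixed arm set and have large universal constants. We leave open efficient implementations, an extension to contexts, and the removal of $D$ from the leading term of Theorem 2.

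# Appendices

## A Preliminaries

### A.1 Concentration

Let $p_v$ be the Bernoulli law with mean $\sigma(v)$. Its log-partition function $\log(1+e^v)$ has second derivative at most $\frac14$. Hence
$$\mathrm{KL}(p_v\|p_w)\le\frac{(v-w)^2}{8},\qquad\sum_y\frac{p_v(y)^2}{p_w(y)}\le e^{(v-w)^2/4}.\tag{4}$$
By Cauchy–Schwarz,
$$\operatorname{aff}(v,w):=\sum_y\sqrt{p_v(y)p_w(y)}\le1-\tfrac12\big(\sigma(v)-\sigma(w)\big)^2.\tag{5}$$
If $|v|\le5$, then $|\sigma(v)-\sigma(w)|\ge\dot\sigma(6)\min\{1,|v-w|\}$. In that case, for every $n\ge1$,
$$1-\operatorname{aff}(v,w)^n\ge c\min\{1,n(v-w)^2\}.\tag{6}$$
We also use Ville's inequality: a nonnegative supermartingale started at $Y_0>0$ ever reaches $\lambda Y_0$ with probability at most $1/\lambda$.

For SARC, fix $f_0\in\mathcal G$ with $\sup|e_{f_0}|\le\rho$. For SARC-A, put $f_0=f^\star$. In the analysis, we let the algorithms continue past round $T$. A run is *valid* as long as all estimates have been accurate and, for SARC, the following inequalities have held:
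$$\mathcal L(f^\star)-\min_{g\in\mathcal G}\mathcal L(g)\le\log|\mathcal G|+\Lambda,\qquad\mathcal L(f_0)-\mathcal L(f^\star)\le T\rho^2+\Lambda.\tag{7}$$

**Lemma 1.** With probability at least $1-\delta/2$, the run is valid up to round $T$. While it is valid:

1. Each promotion raises $f^\star(a)$ by more than $\mu/4$, and $f_0\in V$.
2. The landmarks are correctly ordered, and their true values are more than $\frac12$ apart.
3. Within a phase, the set $\{(f,x):f\in V,\ \Delta_f(x,a)>\mu\}$ only shrinks.
4. In a phase with $\mu<1$, we have $\sup_x\Delta_f(x,a)\le2\mu$ for all $f\in V$, and $\gamma(a)\le3\mu$. After the last phase, $\gamma(a)\le9\rho$.

*Proof.* The logit is $1/\dot\sigma(5)$-Lipschitz on $[\sigma(-5),\sigma(5)]$. By Hoeffding's inequality, each estimate is inaccurate with conditional probability at most $2e^{-\Lambda}$. At most $T$ estimates begin by round $T$, which contributes $\delta/4$.

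For each $g$, the process $e^{\mathcal L(f^\star)-\mathcal L(g)}$ is a martingale. By (4), $e^{\mathcal L(f_0)-\mathcal L(f^\star)-j\rho^2/4}$ is a supermartingale, where $j$ counts scored duels. Ville's inequality and a union bound show that each part of (7) fails by round $T$ with probability at most $\delta/8$.

(1) Promote is returned only with $r=\mu$, so $\Delta_\star(x,a)\ge5\mu/16>\mu/4\ge\rho$. Hence $f_0(x)>f_0(a)$, and $f_0$ survives the promotion. It survives the likelihood test by (7), and the agreement test because estimates are accurate.

(2) An inserted arm was compared with each of its neighbors in the list. Each comparison certified a difference of more than $11/16$, with the correct sign.

(3) The set $V$ only shrinks, and a promotion cannot decrease $f(a)$ for any surviving $f$.

(4) The previous phase ended with $\sup_x\Delta_f(x,a)\le2\mu$ on $V$, and this persists by the argument for (3). Finally, $\gamma(a)\le\sup_x\Delta_{f_0}(x,a)+\rho$, and the last margin is below $8\rho$. ∎

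### A.2 Cells and screening

Fix a phase. The *scale* of an arm is
$$h(x)=\min\big\{1,\ \max\{\mu,\ 2^{\lfloor\log_2\gamma(x)\rfloor}\}\big\},$$
where the power of 2 is read as 0 if $\gamma(x)=0$. Thus $\mu\le h\le\max\{\mu,\gamma(x)\}$, and $\gamma(x)<2h$ whenever $h<1$.

A *cell* is the set of arms with a given scale $h$ and a given value of $\lfloor32\gamma(x)/h\rfloor$. There are at most 64 cells of each scale $h<1$, and at most $32D+1$ cells of scale 1. True rewards within a cell differ by at most $h/32$.

**Lemma 2.** Suppose the run is valid, $f\in V$ and $\Delta_f(x,a)>\mu$. Suppose that $x$ has scale $h$ and is screened accurately.

(a) If the outcome is Near$(r)$, then $|\Delta_\star(x,a)|<4.1$, $r\le2h$, and $h/8\le\operatorname{rad}(e_f(x,a))\le2h$.

(b) If the outcome is Tied$(b)$, then $h=1$, $|\Delta_\star(x,b)|<1$ and $\Delta_\star(b,a)<-3$. Moreover, $e_f(x,b)\ge1$ or $\Delta_f(b,a)>-2$. For a given cell and list, at most five landmarks can occur as $b$.

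(c) Every $r$ used in step 1 of the screening is at least $h/6$. If $h<1$, the screening takes at most $C\Lambda/h^2$ rounds, all on $(x,a)$, and each has regret at most $3h$. If $h=1$, it takes at most $C\Lambda^2$ of the first $T$ rounds.

(d) In one phase, a cell supplies at most one executed promotion and one executed insertion.

*Proof.* (a) Accuracy gives $-4.1<\Delta_\star(x,a)<\mu/2$. Hence $e:=e_f(x,a)>\mu/2$.

If $\mu=1$, this gives $e>h/5$. If $\mu<1$, Lemma 1(4) gives
$$e>\mu+\gamma(x)-\gamma(a)\ge\gamma(x)-2\mu .$$
Then $\gamma(x)<5e$ and $\mu<2e$, so again $e>h/5$. If $h<1$, we also have $e\le2\mu+\gamma(x)<4h$. This proves the claim about $\operatorname{rad}(e)$.

The bound $r\le2h$ is immediate if $r=\mu$ or $h=1$. Otherwise $z\le-r$, so $15r/16\le\gamma(x)<2h$. Both $r$ and $h$ are powers of 2, so $r\le2h$.

(b) Accuracy gives $\Delta_\star(x,a)\le-4+\frac1{16}$ and $|\Delta_\star(x,b)|\le\frac{13}{16}$, which imply the first three claims. If $e_f(x,b)<1$, then $\Delta_f(x,b)<2$, and so
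$$\Delta_f(b,a)=\Delta_f(x,a)-\Delta_f(x,b)>-2 .$$
The possible landmarks have values in an interval of length $2+\frac1{32}$. By Lemma 1(2), there are at most five.

(c) If some $r<1$ is used, the estimate at $2r$ exceeded $-2r$. Thus $\gamma(x)<\gamma(a)+17r/8\le6r$, and so $h\le6r$. Summing a geometric series bounds step 1 by $C\Lambda/h^2$ rounds. Step 3 occurs only when $h=1$, and up to round $T$ it uses at most $1+\log_2T$ estimates. If $h<1$, then $\gamma(x)<2h$ and $\gamma(a)\le3h$.

(d) A promoted arm has $h\le3\mu$, so its cell has width less than $\mu/4$. Now apply Lemma 1(1). For insertions, apply Lemma 1(2). ∎

## B Performance of SARC

### B.1 From stars to information

**Lemma 3.** Fix an arm $b$ and a radius $u\in\mathcal U$. Let $\nu$ be a finitely supported law on $\mathcal F$. Suppose that, on its support, $\operatorname{rad}(e_f(x_f,b))=u$ and the values $f^\star(x_f)$ lie within $u/4$ of one another. Then, for independent $f,f'\sim\nu$,
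$$q:=\mathbb E\min\Big\{1,\frac{16\,e_f(x_{f'},b)^2}{u^2}\Big\}\ge\frac1{4\,\mathfrak s(u)} .$$

*Proof.* We may assume $\mathfrak s(u)<\infty$. Draw $n=2\mathfrak s(u)$ independent functions $f_i\sim\nu$, and put
$$X_i=\sum_{j\ne i}\min\{1,\ 16\,e_{f_i}(x_{f_j},b)^2/u^2\}.$$
Take $c_i=f_i(b)-f^\star(b)$, so that $g_i=e_{f_i}(\cdot,b)$. If $X_i<1$, no term of $X_i$ is truncated. The indices with $X_i<1$ therefore form a star of radius $u$, and there are at most $n/2$ of them. Thus $\sum_iX_i\ge n/2$ always. Taking expectations gives $n(n-1)q\ge n/2$. ∎

### B.2 Counting trials

Put $s_h=\max\{\mathfrak s(u):u\in\mathcal U,\ h/8\le u\le2h\}$.

**Lemma 4.** Outside an event of probability $\delta/8$, the following holds if the run is valid up to round $T$. For every phase and every cell of scale $h$, at most $Cs_hL$ trials of that phase begin by round $T$ and screen an arm of that cell.

*Proof.* Let $W(f)=e^{(\mathcal L(f^\star)-\mathcal L(f))/2}$. Challengers are drawn in proportion to $W$. A scored duel $z$ multiplies $W(f)$ by a factor with conditional mean $\operatorname{aff}(\Delta_\star(z),\Delta_f(z))\le1$. Between trials of a valid run, (7) and the deletion rule give
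$$\sum_{g\in\mathcal G}W(g)\le e^{3L/2},\qquad W(f)\ge e^{-L}\quad\text{for }f\in V.\tag{8}$$

Fix a phase and a cell $I$ of scale $h$ with $s_h<\infty$. Between trials, let $U$ be the set of challengers with $x_f\in I$, and let $Z=\sum_{f\in U}W(f)$. Let $n$ count the trials of this phase that screened an arm of $I$. Let $k$ count those among them that ended in Promote or Insert. We claim that, for $\eta=c/s_h$,
$$Y=\mathbf 1\{\text{valid}\}\;2^{-k}e^{\eta n}Z$$
is a supermartingale over the trials of the phase.

**Step 1: one trial.** Condition on a valid past. The set $U$ only shrinks. So if $f'\notin U$, the expectation of $Y$ does not increase.

Now condition on $f'\in U$, so that $f'$ has law $\nu=W/Z$ on $U$. Given $f'$ and the screening, let $m_f$ be the expected factor by which the trial's scored duels multiply $W(f)$. Define a gain $G\ge0$ by:

- $G=1$ if the screening is inaccurate;
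- $G=\frac12$ if it is accurate and returns Promote or Insert;
- $G=\mathbb E_{f\sim\nu}(1-m_f)$ otherwise.

The next value of $Y$ has expectation at most $e^\eta(1-\mathbb EG)Y$. It suffices to show that $\mathbb EG\ge c/s_h$.

**Step 2: the gain.** Give the trial one of the following labels:

- inaccurate;
- Promote or Insert;
- Near, together with the value $u=\operatorname{rad}(e_{f'}(x,a))$;
- Tied$(b)$, together with whether $e_{f'}(x,b)\ge1$.

All labels but the first refer to accurate screenings. By Lemma 2, there are at most $1+1+5+10=17$ labels. Some label has probability at least $1/17$. If it is one of the first two, then $\mathbb EG\ge1/34$.

Otherwise, let $\nu'$ be the law of $f'$ given this label. Then $\nu'\le17\nu$, so
$$\mathbb EG\ge17^{-2}\;\mathbb E\big[\mathbb E_{f\sim\nu'}(1-m_f)\ \big|\ \text{label}\big].$$
There are three cases.

- *Near, with value $u$.* The trial scores $r^{-2}\ge1/(256u^2)$ duels $(x_{f'},a)$. By (6), $1-m_f\ge c\min\{1,16e_f(x_{f'},a)^2/u^2\}$. The cell has width $h/32\le u/4$, so Lemma 3 applies to $\nu'$ with anchor $a$.
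- *Tied$(b)$, with $e_{f'}(x,b)\ge1$.* The same argument applies to the duel $(x_{f'},b)$, with anchor $b$ and $u=1$.
- *Tied$(b)$, with $e_{f'}(x,b)<1$.* Every $f$ in the support of $\nu'$ has $\Delta_f(b,a)>-2$, whereas $\Delta_\star(b,a)<-3$. By (5), the duel $(b,a)$ gives $1-m_f\ge c$.

In each case $\mathbb EG\ge c/s_h$, which proves the claim.

**Step 3: conclusion.** By (8), $Y\le e^{3L/2}$ at the start of the phase. By Ville's inequality, $Y$ stays below $e^{5L/2}$ except with probability $e^{-L}$. At most $|\mathcal G|$ cells per phase contain an arm $x_g$ with $g\in\mathcal G$. A union bound therefore costs at most $\Lambda|\mathcal G|e^{-L}\le\delta/8$.

Consider the start of the last trial counted in the lemma. There $U\neq\emptyset$, so $Z\ge e^{-L}$ by (8). Also $k\le2$ by Lemma 2(d). Hence $e^{\eta n}\le4e^{7L/2}$, and $n+1\le Cs_hL$. ∎

### B.3 Proof of Theorem 1

Work on the events of Lemmas 1 and 4.

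By Lemma 2(c), a trial of scale $h<1$ lasts at most $C\Lambda/h^2$ rounds, including its scored duels. Each of these rounds has regret at most $3h$. There are at most $\Lambda$ phases and 64 cells of scale $h$ per phase. The total regret at this scale is therefore at most
$$\min\{3hT,\ C\Lambda^2Ls_h/h\}.$$
The maximum defining $s_h$ is attained at some $u\in[h/8,2h]$, and $u\ge\rho/2$. Each $u$ serves at most five values of $h$. This gives the sum in (2).

At scale 1 there are at most $32D+1$ cells per phase. Each trial lasts at most $C\Lambda^2$ rounds, each with regret at most $D$. This gives the last term of (2). The rounds after the last phase cost at most $9\rho T$.

For any $X>0$, summing two geometric series gives
$$\sum_{u\in\mathcal U}\min\{uT,X/u\}\le4\sqrt{TX}.\tag{9}$$
Together with $\rho T\le\sqrt{TL}$, this proves (3).

For the gap bound, note that the screened arm always differs from $a$. A trial of scale $h<1$ thus has $\gamma_{\min}\le\max\{\gamma(x),\gamma(a)\}\le3h$. These scales contribute at most $C\Lambda^2\mathfrak sL/\gamma_{\min}$. The final rounds cost nothing if $\gamma_{\min}>9\rho$. Otherwise they cost at most $9\rho T\le9L/\rho\le81L/\gamma_{\min}$. ∎

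## C Performance of SARC-A

Put $n_0=5200(D+\Lambda)\mathfrak s$.

**Lemma 5.** Given a valid past, a batch of size $n\ge n_0$ is both accurate and stalling with probability at most $\frac14$.

*Proof.* Add an independent fictitious probe, numbered $n+1$, with the same law as the others. Call a probe *regular* if all its estimates are accurate and it returns Near or Tied. Call index $i$ *exposed* if:

- all the other $n$ probes are regular; and
- some $f_i\in V$ with $\Delta_{f_i}(x_i,a)>\mu$ agrees with the extra estimates of all the other probes.

Given an accurate stall, index $n+1$ is exposed with probability at least $\frac12$. By exchangeability, it suffices to show that at most $n_0/8$ indices are ever exposed.

If some probe is not regular, only that probe can be exposed. So suppose all probes are regular, and fix a cell of scale $h$.

*Near probes.* Group the exposed Near indices of the cell by $u=\operatorname{rad}(e_{f_i}(x_i,a))$. By Lemma 2(a), there are at most five groups. Let $i\ne j$ lie in one group. Both $f_i$ and $f^\star$ agree with the extra estimate of probe $j$, and $|\Delta_\star(x_j,a)|<4.1$. Clipping therefore plays no role, and
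$$|e_{f_i}(x_j,a)|\le\frac{r_j}{64\sqrt n}\le\frac{u}{4\sqrt n}.$$
The group is a star of radius $u$, so it has at most $\mathfrak s$ members.

*Tied probes.* Group the exposed Tied indices of the cell by their landmark $b$. There are again at most five groups. In a group with at least two members, each $f_i$ agrees with another member's estimate of $(b,a)$. Hence $\Delta_{f_i}(b,a)<-2$, and Lemma 2(b) gives $e_{f_i}(x_i,b)\ge1$. Also $|e_{f_i}(x_j,b)|\le1/(64\sqrt n)$ for the other members $j$. The group is a star of radius 1.

Each cell thus has at most $10\mathfrak s$ exposed indices. There are at most $65(D+\Lambda)$ cells, giving at most $n_0/8$ exposed indices in total. ∎

**Proof of Theorem 2.** In a valid run, $n$ can exceed $2n_0$ only after $\lceil\Lambda\rceil$ consecutive accurate stalls with $n\ge n_0$. By Lemma 5, this happens by round $T$ with probability at most $T4^{-\Lambda}\le\delta/8$. Assume that the run is valid and that $n\le2n_0$ throughout.

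By Lemma 1, there are at most $4D+12\Lambda$ promotions and $2D+1$ insertions. The set $A$ halves at most $1+\log_2K$ times per phase. So at most $C(D+\Lambda\log K)$ batches do not stall.

A streak of stalls with the same $n$ has length at most $\lceil\Lambda\rceil$. It ends with a non-stalling batch, a doubling, or the horizon. The values of $n$ at the doublings form a geometric sequence. The total number of probes is therefore at most $C\Lambda n_0(D+\Lambda\log K)$.

By Lemma 2(c), a probe of scale $h$ takes at most $C\Lambda n_0/h^2$ rounds. Scale $h$ thus occupies at most $\min\{T,X/h^2\}$ rounds, where
$$X=C\Lambda^2n_0^2(D+\Lambda\log K)\le C(1+D)^3\Lambda^5\,\mathfrak s^2\log K .$$
Using (9),
$$\mathcal R_T\le9\rho T+\sum_{h<1}3h\min\{T,X/h^2\}+D\min\{T,X\}\le9\rho T+(12+D)\sqrt{TX}.\qquad∎$$

## D Lower Bounds

### D.1 Proof of Theorem 3

By (S3), $\sum_j\sum_{i\ne j}g_i(x_j)^2\le mu^2/16$. Keep the indices $j$ with $\sum_{i\ne j}g_i(x_j)^2\le u^2/8$. Their number $k$ exceeds $m/2$, so $k\ge2$. Restrict the problem to these $k$ arms and functions.

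Under $f_i$, every arm other than $x_i$ has gap at least $u/2$. Every duel other than $(x_i,x_i)$ therefore costs at least $u/4$.

Let $n=\min\{T,\lceil k/(17u^2)\rceil\}$. Let $\phi_i$ be the fraction of the first $n$ duels that equal $(x_i,x_i)$. These duels depend on only $n-1\le k/(17u^2)$ observations. Since $\sum_i\phi_i\le1$, the average over $i$ of $\mathbb E_{f^\star}\phi_i$ is at most $\frac12$. We show that the average of $\mathbb E_{f_i}\phi_i$ is at most $\frac34$.

*Case $u<1$.* For each kept arm, $\sum_ig_i(x_j)^2\le\frac{33}8u^2$. By (4), for any one duel, the divergences from $f^\star$ to the $f_i$ sum to at most $\frac{33}{16}u^2$. By the chain rule and the Pinsker and Jensen inequalities, the average total variation distance is at most
$$\sqrt{\frac{33(n-1)u^2}{32k}}<\frac14 .$$

*Case $u=1$.* Let $\tilde f_i$ be $f_i$ with $g_i(x_i)$ replaced by 0. For these functions, the divergences of one duel sum to at most $\frac1{16}$. The average total variation distance from $f^\star$ is then at most $\sqrt{1/544}$.

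Let $E_i$ be the event that $x_i$ is played in the first $n-1$ rounds. The runs under $f_i$ and $\tilde f_i$ can be coupled to agree until $x_i$ is played, so
$$\mathbb E_{f_i}\phi_i\le\mathbb E_{\tilde f_i}\max\{\phi_i,\mathbf 1_{E_i}\}.$$
Under $f^\star$, the average probability of $E_i$ is at most $2(n-1)/k\le\frac2{17}$. The required average is therefore at most $\frac12+\frac2{17}+\sqrt{1/544}<\frac34$.

In both cases, some $f_i$ has expected regret at least $un/16\ge\frac1{544}\min\{uT,m/u\}$. ∎

**Proof of Corollary 1.** A pair $(f,u)$ with $\mathfrak s_f(u)=1$ contributes at most $\sqrt T$ to $\Psi_T$. Theorem 3 covers all other pairs, which gives the lower bound.

For the upper bound, restricting the arms preserves nets and cannot increase star numbers. Also $\Psi_T\ge\sqrt T/2$. The sum in (2) has at most $C\Lambda$ terms, each at most $\Lambda^2L\Psi_T$. If $\max_{u\ge1/8}\mathfrak s(u)\le T$, this maximum is at most $8\Psi_T$. Otherwise $\Psi_T\ge T/8$, and the trivial bound $2ST$ suffices. The failure event adds at most $2S$. ∎

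### D.2 Proof of Theorem 4

**(a)** Put
$$K=16T,\qquad M=\lfloor e^H\rfloor,\qquad\zeta=\sqrt{H/(8T)},\qquad\alpha=\zeta\sqrt s .$$
For $C$ large enough, we have $H\ge16$, $K\le e^H$ and $\sqrt M\ge32(T\log(2K^2)+1)$. In particular, $\alpha\ge4\zeta$ and $\alpha+\zeta\le1$.

For $m=1,\dots,M$, independently draw a uniform sign vector $\omega_m\in\{\pm1\}^K$ and a uniform arm $i_m$. Set
$$f_m=\zeta\omega_m+\alpha\mathbf 1_{\{i_m\}} .$$
Under $f_m$, every arm other than $i_m$ has gap at least $\alpha/2$.

*Step 1: stars are small.* Consider a star of size $n=64s$ and radius $u$ around $f_{m_0}$, with functions $f_{m_1},\dots,f_{m_n}$. For $l\ne j$ we have $g_j(x_j)-g_j(x_l)\ge3u/4$. This forces the indices $m_0,\dots,m_n$ to be distinct. It also gives $3u/4\le4\zeta+2\alpha$, so $u\le4\alpha$.

By (S3), at most $s$ arms $x_l$ with $l\ne j$ have $|g_j(x_l)|\ge\zeta$. Remove these arms, together with $x_j$, $i_{m_j}$ and $i_{m_0}$. On the remaining arms, $\zeta(\omega_{m_j}-\omega_{m_0})$ lies in $\{0,\pm2\zeta\}$ and is at distance less than $\zeta$ from $c_j$. It is therefore constant there. So $\omega_{m_j}-\omega_{m_0}$ is constant on at least $62s$ of the $64s$ arms.

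Fix the arms, the indices and $\omega_{m_0}$. These events are independent across $j$, and each has probability at most
$$3\binom{64s}{2s}2^{-62s}\le2^{-48s}.$$
There are at most $K^nM^{n+1}\le e^{3sn}$ choices of arms and indices. Such a star thus exists with probability less than $\frac14$.

*Step 2: the best arm is hidden from all transcripts.* A transcript $\tau$ lists $T$ duels and their outcomes, so there are $(2K^2)^T$ transcripts. Let $\lambda_m(\tau)$ be the likelihood ratio of the reward $\zeta\omega_m$ against the zero reward. It does not depend on the algorithm. Put $\bar\lambda_m=\lambda_m\mathbf 1\{\lambda_m\le M^{1/4}\}$, and let $J_m(\tau)$ indicate that $i_m$ is played in $\tau$.

For fixed $\tau$ and fixed sign vectors, the $J_m$ are independent with means at most $2T/K=\frac18$. By Hoeffding's inequality,
$$\frac1M\sum_m\bar\lambda_m(\tau)\Big(J_m(\tau)-\frac18\Big)\le\frac18\tag{10}$$
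fails with probability at most $e^{-\sqrt M/32}$. By a union bound, (10) holds for all $\tau$ with probability at least $\frac12$. Fix a class that satisfies (10) for all $\tau$ and has no star of size $64s$.

*Step 3: regret.* Take any algorithm. Let $Q$ and $P_m$ be the laws of its transcript under the rewards $0$ and $\zeta\omega_m$. By (4),
$$\mathbb E_{P_m}\lambda_m=\mathbb E_Q\lambda_m^2\le e^{T\zeta^2}=e^{H/8}.$$
Markov's inequality then gives $P_m(\lambda_m>M^{1/4})\le\frac14$. Taking the $Q$-expectation of (10) and using $\mathbb E_Q\bar\lambda_m\le1$, we obtain
$$\frac1M\sum_mP_m(J_m=1)\le\frac18+\frac18+\frac14=\frac12 .$$
Transcripts that avoid $i_m$ have the same probability under $f_m$ as under $P_m$. So for some $m$, the algorithm never plays $i_m$ with probability at least $\frac12$ under $f_m$. Its expected regret is then at least $\alpha T/4=\frac14\sqrt{TsH/8}$.

**(b)** Take $s$ arms at each of the reward levels $-1,\dots,-B$. For each arm, include the function that raises this arm alone to the value $B$. By (S1), a star lies within one level, so it has at most $s$ arms.

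Until the raised arm is played, the feedback is the same as if no arm were raised. For a uniformly chosen function, the raised arm is therefore missed during the first $\lfloor Bs/4\rfloor\ge Bs/8$ rounds with probability at least $\frac12$. Each such round costs at least $B$. ∎

## E On the Tied Star Number

**Proof of Proposition 1.** Given a star of size $m$, take the $\lfloor m/2\rfloor$ duels $z_k=(x_{2k-1},x_{2k})$. Use $f_{2k-1}$ as the witness for $z_k$.

By (S3), the squared errors of this witness on the other duels sum to at most $u^2/8$. By (4), its divergences on them sum to at most $u^2/64$. On $z_k$ its error is at least $3u/4$, and $\dot\sigma(\Delta_\star(z_k))\ge\dot\sigma(\frac14)>\frac15$. The defining inequalities of $d_\sigma$ thus hold with $\varepsilon'=u/8$.

For the net, note that the log-losses of the two outcomes of a duel differ by exactly $\Delta_f$. If the excess losses of $f$ and $g$ lie in one ball of radius $1/T$, then $\sup|\Delta_f-\Delta_g|\le4/T\le T^{-1/2}$. Choose one member of $\mathcal F$ for each ball that contains one. ∎

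**Proof of Proposition 2.** For a star of size $m$, the matrix $G_{ij}=g_i(x_j)/g_i(x_i)$ has rank at most $d+1$ and trace $m$. By (S2) and (S3), $\|G\|_F^2\le17m/16$. The claim follows from $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\,\|G\|_F^2$. ∎

**Proof of Proposition 3.** Order the arms of a star as $x_1<\dots<x_m$, and put $d_i=x_{i+1}-x_i$. By (S1)–(S3), for $j,k\ne i$,
$$f_i(x_i)-f_i(x_j)\ge u/2,\qquad|f_i(x_j)-f_i(x_k)|\le3u/4 .$$
By concavity, the slopes of $f_i$ to the right of $x_{i+1}$ are at most $-u/(2d_i)$. Hence $x_m-x_{i+1}\le\frac32d_i$. The symmetric argument for $f_{i+1}$ gives $x_i-x_1\le\frac32d_i$. Thus $x_m-x_1\le4d_i$ for every $i<m$. Summing over $i$ gives $m-1\le4$.

For the ideal-point class, assume by symmetry that the true parameter is at least $\frac12$. For $j\le1/(4\varepsilon)$, take the duel $z_j=(2j\varepsilon,0)$ with witness $f_{2(j-1)\varepsilon}$. This witness has zero error on all earlier duels, and an error of magnitude $4\varepsilon$ on $z_j$. Since $\dot\sigma(\Delta_\star(z_j))\ge\dot\sigma(\frac12)>\frac15$, the defining inequalities hold with $\varepsilon'=\frac32\varepsilon$. ∎
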